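# Top-Down Decision Tree Design Attains Capacity to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Goodman and Smyth bounded the average depth of a tree grown by the top-down mutual information algorithm when the features are measured through a binary symmetric channel. Their upper and lower bounds differ by a multiplicative factor. We replace this factor by an additive term and allow any discrete memoryless channel. If the channel has $m$ inputs and splitting stops once a class has probability above $1-e^{-L}$, then capacity times average depth exceeds the information in the tree by $O((L^2+\ln(1+\ln m))\ln m)$. The bound is independent of the number of classes, their distribution, and the transition probabilities. We determine the best coefficient of $L^2$ to be $(1/2+o(1))\ln m$, and show that the other term is necessary up to a triple logarithm. For binary inputs the worst-case excess is only linear in $L$, and a linear number of features suffices in place of all possible splits.**

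## I. Introduction

SEQUENTIAL classification identifies an unknown class by measuring one feature at a time. A common way to organize the measurements is to grow a decision tree from the root, placing at each node the feature which is most informative about the class. This rule never looks ahead, so one would like to know how many measurements it wastes, particularly when they are noisy.

Goodman and Smyth [1] studied this question by treating each node as one use of a communication channel. Suppose that the channel is binary symmetric with crossover probability $\epsilon$, that every split of the classes is available, and that splitting stops when some class has probability above $p\ge 2/3$. Their main result [1, Theorem 4] relates the average depth $\bar d$ to the information $I(\boldsymbol C;\boldsymbol T)$, in bits, which the tree provides:

$$\frac{I(\boldsymbol C;\boldsymbol T)}{1-H_2(\epsilon)}\le \bar d\le\frac{I(\boldsymbol C;\boldsymbol T)}{H_2(p+\epsilon(1-2p))-H_2(\epsilon)}.\tag{1}$$

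The ratio of the two sides is 1.09 for $\epsilon=0$ and $p=2/3$, but exceeds 21 for $\epsilon=0.1$ and $p=0.99$.

More is known in several special cases. Without noise, additive bounds hold for weight-balanced trees [2] and Fano codes [3], [4]. When the unknown has a density, exact splits exist, and Jedynak *et al.* [5] showed that the greedy rule then attains capacity at every step. For finitely many classes and restricted features, Chattopadhyay *et al.* [6] and Li *et al.* [7] obtained multiplicative guarantees.

The closest work concerns variable-length codes with feedback. Purpose-built codes approach capacity on general channels [8]–[10], but they are not obtained by maximizing mutual information. On the binary symmetric channel, however, the most informative split satisfies the small-enough-difference condition of Naghshvar *et al.* [10]. The bounds of Yang *et al.* [11] and Antonini *et al.* [12] therefore apply to it. For $K$ equiprobable classes they give a depth of at most $\log K$ divided by capacity, plus a term depending on $\epsilon$ and $p$. Related encoders have been analyzed for binary asymmetric channels [11] and symmetric binary-input channels [13]. We know of no earlier additive bound for the mutual information rule on a general channel.

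Here we prove such a bound for every discrete memoryless channel, with a constant that does not involve the transition probabilities. Like (1), it is stated in terms of $I(\boldsymbol C;\boldsymbol T)$, which can be far smaller than $\log K$. We first show that a split which is best for the class variable must also be informative about each individual class. Summing over the tree gives the main result, Theorem 3. We then strengthen the result for binary inputs, and finally construct channels on which the algorithm nearly attains the bound.

## II. The Top-Down Algorithm over an Arbitrary Channel

Information is measured in nats unless bits are specified. The binary entropy function is $h$, and $D(\cdot\|\cdot)$ is relative entropy. The class variable $\boldsymbol C$ takes values $c_1,\dots,c_K$ with positive probabilities $\pi(c)$.

The noise is a channel with $m\ge2$ inputs, finitely many outputs, and capacity $\Gamma>0$. Input $x$ has output distribution $W_x$. A *split* is a map $f$ from classes to inputs. At a node with split $f$, the branch $Y$ is drawn from $W_{f(\boldsymbol C)}$, with fresh noise at every node. The binary and $m$-ary symmetric models of [1] are special cases.

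Let $P(v)$ be the probability of reaching node $v$. Nodes of probability zero are omitted. Let $w_v(c)$ be the conditional probability of class $c$ at $v$, let $p_{\max}=\max_c w_v(c)$, and let $I_v$ be the mutual information between $\boldsymbol C$ and $Y$ at $v$. The *top-down algorithm* chooses a split maximizing $I_v$, with ties broken arbitrarily. As in (1), all splits are available unless we say otherwise.

Fix $p\in[1/2,1)$ and put

$$L=\ln\frac1{1-p}.$$

The *threshold rule* declares a leaf exactly when $p_{\max}>p$. Our upper bounds allow any termination rule which stops no later than this, so that $p_{\max}\le p$ at every internal node.

With sums taken over internal nodes, define

$$\bar d=\sum_vP(v),\qquad I(\boldsymbol C;\boldsymbol T)=\sum_vP(v)I_v,\qquad R=\sum_vP(v)(\Gamma-I_v).\tag{2}$$

All terms are nonnegative, and $I(\boldsymbol C;\boldsymbol T)\le H(\boldsymbol C)$ by the chain rule. Since $\Gamma\bar d=I(\boldsymbol C;\boldsymbol T)+R$, we call $R$ the *redundancy* of the tree. A noisy tree may be infinite. Telescoping arguments are then applied to its finite truncations before passing to the limit.

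We shall use the standard fact that, for any input $X$ and any output distribution $S$,

$$I(X;Y)\le\sum_x\Pr\{X=x\}D(W_x\|S),\qquad\text{and hence}\qquad \Gamma\le\max_xD(W_x\|S).\tag{3}$$

## III. Bounds on the Information a Node Yields About Each Class

The upper bound in (1) charges every node for the worst split that could occur. To do better, one must show that poor splits cannot persist. They are caused by classes of large probability, so we follow each class separately, as is done in [10] and [11].

Let $J_v(c)$ be the mutual information at $v$ between $Y$ and the indicator of the event $\boldsymbol C=c$.

*Theorem 1:* Let $v$ be an internal node of a top-down tree, and let $w=w_v(c)>0$. For every $B>1$,

$$J_v(c)\ \ge\ w\,\Gamma\,\frac{\ln B-\ln(1-w+wB)}{\ln B+m/B}.\tag{4}$$

*Proof:* See Appendix I.

One may regard $w\Gamma$ as the share of the capacity belonging to class $c$. Two choices of $B$ show that an improbable class receives almost all of its share, while a probable class receives a fraction which does not depend on the transition probabilities.

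*Corollary to Theorem 1:* With $u_0=\ln(m^2/(2m-1))$,

$$w\Gamma\le\begin{cases}\left(1+2\sqrt{mw}/u_0\right)J_v(c),& w\le1/m,\\[4pt] \dfrac{4+\ln m}{\ln(1/w)}\,J_v(c),& w\ge1/m.\end{cases}\tag{5}$$

*Proof:* See Appendix I.

The proof uses only the fact that moving a single class to another input cannot increase $I_v$. Thus (4), (5), and Theorem 3 below also hold for splits found by local search.

When $m=2$, far fewer splits are needed. Fix an ordering of the classes. A *cut* sends $c_1,\dots,c_j$ to either one of the inputs and the remaining classes to the other. There are $2(K-1)$ nontrivial cuts, and they arise when one numerical attribute is compared with a constant. Let $G_v\ge0$ be the expected increase of $\sum_cw_v(c)^2$ from $v$ to its child.

*Theorem 2:* Let $m=2$, and let the split at $v$ be the most informative member of a family containing all cuts.

a) If $p_{\max}\le2/3$, then $\Gamma-I_v\le18e\,G_v$. If the channel is binary symmetric and all splits are available, $18e$ can be replaced by $9/16$.

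b) If a class has probability $w>2/3$ at $v$, its probability $w'$ at the child satisfies

$$E\sqrt{w'(1-w')}\le(1-\Gamma/16)\sqrt{w(1-w)}.\tag{6}$$

*Proof:* See Appendix II.

The quantities in a) and b) are familiar as splitting criteria from Breiman *et al.* [14] and Kearns and Mansour [15]. Here they serve only to analyze the mutual information rule.

## IV. Additive Bounds on the Average Tree Depth

By (5), the shortfall for a class is appreciable only after its probability has become large. By then little remains to be learned about whether it is the true class, and this limits the total shortfall.

*Theorem 3:* For every channel with $m$ inputs, every class distribution, and every top-down tree with $p_{\max}\le p$ at its internal nodes,

$$\frac{I(\boldsymbol C;\boldsymbol T)}{\Gamma}\ \le\ \bar d\ \le\ \frac{I(\boldsymbol C;\boldsymbol T)+A(m,p)}{\Gamma},\tag{7}$$

where

$$A(m,p)=(4+\ln m)\left(\frac{L^2}2+L+\ln(1+\ln m)+13\right).\tag{8}$$

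Moreover, the average depth $\bar d_c$ given $\boldsymbol C=c$ satisfies, for every class,

$$\bar d_c\le\frac{\ln(1/\pi(c))+A(m,p)}{\Gamma}.\tag{9}$$

*Proof:* See Appendix III.

The lower bound in (7) holds for every tree. Consequently no amount of lookahead can obtain the same information while saving more than $A(m,p)/\Gamma$ measurements on average. Since early termination is allowed, this also applies to every pruned version of the tree.

For binary inputs we obtain a stronger dependence on $p$ from a weaker assumption.

*Theorem 4:* Let $m=2$. Suppose that each split is the most informative member of a family containing all cuts, and that $p_{\max}\le p$ at every internal node. Then

$$\bar d\le\frac{I(\boldsymbol C;\boldsymbol T)+12L+65}{\Gamma}.\tag{10}$$

If the channel is binary symmetric, all splits are available, and $p\le2/3$, then $R\le9/16$. In bits, this gives

$$\bar d\le\frac{I(\boldsymbol C;\boldsymbol T)+0.812}{1-H_2(\epsilon)}.\tag{11}$$

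*Proof:* See Appendix III.

*Example:* Take $\epsilon=0.1$, $p=2/3$, and a tree yielding 20 bits. From (1), $37.6\le\bar d\le41.8$, whereas (11) gives $\bar d\le39.2$. At this noise level the gap left by (11) is below 1.53 measurements for a tree of any size. The gap in (1) grows in proportion to the information, although (1) remains the better bound when the information is small.

With cuts alone and symmetric noise, the problem is noisy binary search, for which specially designed algorithms are known to approach capacity (see [16]). Bound (10) concerns the unmodified greedy rule. It allows any binary-input channel, and it remains valid whatever further features are offered to the algorithm.

## V. The Cost of the Termination Threshold and the Input Alphabet

The terms $L^2$ and $\ln(1+\ln m)$ in (8) might appear to be artifacts of the proof. Let $R^*(m,p)$ be the supremum of the redundancy of top-down trees under the threshold rule, over all class distributions and all channels with at most $m$ inputs.

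For $m=2$, the growth of $R^*$ as $p\to1$ is exactly linear in $L$. The upper bound is (10). For the lower bound, take two equiprobable classes and $\epsilon=1/4$. Every leaf then has depth at least $\ln(p/(1-p))/\ln3$, while $I(\boldsymbol C;\boldsymbol T)\le\ln2$. A third input changes the order of growth.

*Theorem 5:*

a) For each fixed $m\ge3$, $R^*(m,p)=\Theta(L^2)$ as $p\to1$. Furthermore, with $o(1)$ referring to $m\to\infty$,

$$\left(\frac12-o(1)\right)\ln m\le\liminf_{p\to1}\frac{R^*(m,p)}{L^2}\le\limsup_{p\to1}\frac{R^*(m,p)}{L^2}\le\frac12\ln m+2.\tag{12}$$

b) For all sufficiently large $m$ and every $p\in[1/2,1)$,

$$R^*(m,p)\ge\frac{\ln m\,\ln\ln m}{25\ln\ln\ln m}.\tag{13}$$

*Proof:* See Appendix IV.

The two constructions exploit different weaknesses of the criterion. In a), one class is nearly certain. The algorithm favors a measurement with a small chance of refuting that class decisively, even though such a measurement confirms it very slowly. The channel in this construction varies with $p$.

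In b), a single unerased output could resolve almost all of the uncertainty. The algorithm repeatedly accepts a slightly coarser split in return for a slightly smaller erasure probability.

## VI. Conclusion

We have replaced the multiplicative depth bound of [1] by an additive one which holds over every discrete memoryless channel. The worst-case redundancy is linear in $L$ for two inputs and quadratic for three or more, and its leading coefficient is determined asymptotically in $m$.

Some questions remain. For fixed $p$, our upper and lower bounds differ by a factor of order $\ln\ln\ln m$. The lower-order constants in (8) and the constants in (10) have not been optimized. Finally, we have reduced the required supply of features to a linear number only for binary inputs.

## Appendix I

*Proof of Theorem 1*

Let $Q$ be the distribution of $Y$ at $v$ given $\boldsymbol C\ne c$. This is the extrinsic distribution of [10]. By the chain rule,

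$$I_v=J_v(c)+(1-w)I(\boldsymbol C;Y\mid \boldsymbol C\ne c).$$

Neither $Q$ nor the last term depends on the input assigned to $c$. Since the split is optimal, $J_v(c)$ equals

$$J=\max_x\big[H(wW_x+(1-w)Q)-wH(W_x)-(1-w)H(Q)\big].$$

We bound $J$ from below for every $Q$. By continuity we may assume that $Q$ is positive. With $r_x(y)=W_x(y)/Q(y)$, the bracket equals $\sum_yQ(y)\phi(r_x(y))$, where

$$\phi(r)=wr\ln r-(1-w+wr)\ln(1-w+wr),\qquad \phi'(r)=w\ln\frac r{1-w+wr}.$$

The function $\phi$ is convex and $\phi(1)=\phi'(1)=0$. Hence $\phi\ge0$ and

$$\phi(r)\ge\phi'(B)\,(r-B)^+.\tag{14}$$

Next we compare $\phi$ pointwise with the integrand of a truncated relative entropy, a standard method for comparing divergences [17]. Put $\alpha=\phi'(B)/\ln B>0$. The function $t\mapsto\phi'(e^t)$ is concave and increasing, and it agrees with $\alpha t$ at $t=0$ and $t=\ln B$. Therefore $\phi'(r)\ge\alpha\ln\min(r,B)$ for $r\ge1$, and the reverse inequality holds for $r\le1$. Integrating from 1 gives

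$$\frac{\phi(r)}{\alpha}\ \ge\ r\ln\min(r,B)-\min(r,B)+1\ \ge\ r\ln\min(r,B)-r+1.\tag{15}$$

Now let $S(y)=\max\{Q(y),\max_xW_x(y)/B\}$ and $Z=\sum_yS(y)$. By (14),

$$\ln Z\le Z-1\le\frac1B\sum_x\sum_yQ(y)(r_x(y)-B)^+\le\frac{mJ}{B\phi'(B)}.$$

Also $W_x/S\le\min(r_x,B)$ and $\sum_yQ(y)(1-r_x(y))=0$. Thus (15) gives, for every $x$,

$$D(W_x\|S/Z)\le\frac J\alpha+\ln Z\le\frac{(\ln B+m/B)\,J}{\phi'(B)}.$$

By (3) the right side is at least $\Gamma$, which is (4). ∎

*Proof of the Corollary*

The numerator of the fraction in (4) is $u=-\ln(w+(1-w)/B)$. It increases with $B$, decreases with $w$, and equals $u_0$ at $B=m$, $w=1/m$.

For $w\le1/m$, choose $B=\sqrt{m/w}\ge m$. Then $u\ge u_0$ and $m/B=wB=\sqrt{mw}$. It follows that $\ln B+m/B\le u+2\sqrt{mw}$, which proves the first case.

For $w\ge1/m$, choose $B=m$. As a function of $y=\ln(1/w)$, the quantity $u$ is concave and vanishes at $y=0$. Hence $u\ge u_0y/\ln m$ for $y\le\ln m$. It remains to check that

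$$\frac{(1+\ln m)\ln m}{u_0}\le4+\ln m.\tag{16}$$

With $t=\ln(2-1/m)$, this is equivalent to $4t\le(3-t)\ln m$. It holds for $m=2,3$ by evaluation, and for $m\ge4$ because $t<\ln2$. ∎

## Appendix II

*Proof of Theorem 2*

Let $W_q=qW_1+(1-q)W_0$, and let $I(q)$ be the mutual information when input 1 has probability $q$. Omitting outputs which never occur,

$$-I''(q)=F(q):=\sum_y\frac{(W_1(y)-W_0(y))^2}{W_q(y)}>0 .$$

This formula shows that $(1-q)F(q)$ is nonincreasing. If $q^*$ is the maximizer of $I$, then

$$\Gamma-I(q)=\int_q^{q^*}(x-q)F(x)\,dx.\tag{17}$$

We use the theorem of Majani and Rumsey [18] that $1/e\le q^*\le1-1/e$ for every binary-input channel of positive capacity. From now on $q$ refers to the chosen split, and $\beta=\min(q,1-q)$.

We first show that

$$|q-q^*|\le p_{\max},\qquad \beta\ge\min\left\{\frac{1-p_{\max}}2,\frac16\right\}.\tag{18}$$

Two consecutive partial sums $q_1\le q^*\le q_2$ of the class probabilities differ by at most $p_{\max}$. Since $I(q)\ge\max\{I(q_1),I(q_2)\}$, strict concavity places $q$ in $[q_1,q_2]$. This proves the first claim.

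Suppose that the second claim fails. After exchanging the inputs if necessary, $q=\beta$. Some cut gives input 1 a probability $q_0\in[(1-p_{\max})/2,1/2]$. Since $q<q_0$, $q<1/6$, and $I(q)\ge I(q_0)$, we have $q<q^*<q_0$.

Put $N=(1-q^*)F(q^*)$. Then $F\ge N$ on $(0,q^*]$ and $F\le2N$ on $[q^*,1/2]$. Applying (17) to $q$ and $q_0$ gives $(q^*-q)^2\le2(1/2-q^*)^2$. Hence

$$q\ge\frac{1+\sqrt2}{e}-\frac1{\sqrt2}>\frac16,$$

a contradiction.

*Part a):* By Bayes' rule, the updated probability of a class of probability $w$ has mean $w$. Its variance is $w^2(1-q)^2F(q)$ if the class is on input 1, and $w^2q^2F(q)$ otherwise. The sum of these variances is $G_v$, so (18) gives $G_v\ge p_{\max}^2F(q)/36$.

By symmetry assume $q\le q^*$. On $[q,q^*]$ we have $F(x)\le F(q)/(1-q^*)\le eF(q)$. Thus (17) and (18) give

$$\Gamma-I_v\le\frac e2F(q)p_{\max}^2\le18e\,G_v.$$

Now suppose that the channel is binary symmetric and all splits are available. Put $\gamma=|2q-1|$. Each class of positive probability on the heavier side has probability at least $\gamma$, since moving it would otherwise improve the split. This is the small-enough-difference property [10].

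If that side has one such class, then $(1+\gamma)/2\le2/3$. If it has more, then $2\gamma\le(1+\gamma)/2$. In both cases $\gamma\le1/3$. The variances on the heavier side give

$$G_v\ge F(q)\,\gamma(1+\gamma)(1-\gamma)^2/8.$$

Here $q^*=1/2$ and $F(x)$ increases with $|x-1/2|$, so (17) gives $\Gamma-I_v\le F(q)\gamma^2/8$. Finally, $\gamma/((1+\gamma)(1-\gamma)^2)\le9/16$ for $\gamma\le1/3$.

*Part b):* By (3) and the chi-square bound on relative entropy, $\Gamma\le F(1/2)/4$. Since $W_t\le2W_{1/2}$, it follows that $F(t)\ge2\Gamma$ for all $t\in(0,1)$.

Suppose that the class is on input 0. Given any other class, taken together, the output has distribution $W_t$, where $t=\beta/(1-w)\ge1/2$ by (18). Bayes' rule gives

$$E\sqrt{w'(1-w')}=\sqrt{w(1-w)}\sum_y\sqrt{W_0(y)W_t(y)},$$

and

$$1-\sum_y\sqrt{W_0W_t}\ \ge\ \frac14\sum_y\frac{(W_0-W_t)^2}{W_0+W_t}=\frac{t^2F(t/2)}8\ \ge\ \frac\Gamma{16}.\qquad∎$$

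## Appendix III

Both depth bounds rest on the following lemma.

*Lemma:* Fix a class $c$ and write $w_v=w_v(c)$. Let $g$ be continuous, concave, and nonnegative on $[0,1]$, with $g(0)=0$. Let $\Delta_v$ be the expected decrease of $g(w_v)$ from $v$ to its child. If $\psi$ is nondecreasing and right-continuous on $[0,p]$, with $\psi(0)=0$, then

$$\sum_vP(v)\psi(w_v)\Delta_v\le\pi(c)\int_{(0,p]}\frac{g(a)}a\,d\psi(a).\tag{19}$$

*Proof:* By Jensen's inequality, $\Delta_v\ge0$. Fix $a>0$, and let $\mathcal U$ be the set of nodes $u$ with $w_u\ge a$ which have no proper ancestor with this property.

The sum of $P(v)\Delta_v$ over the subtree rooted at $u$ telescopes to at most $P(u)g(w_u)$. By concavity, this is at most $P(u)w_ug(a)/a$. The sum $\sum_{u\in\mathcal U}P(u)w_u$ is the probability that $\boldsymbol C=c$ and the path meets $\mathcal U$. Therefore

$$\sum_{v:\,w_v\ge a}P(v)\Delta_v\le\pi(c)\frac{g(a)}a.$$

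Integrating with respect to $d\psi(a)$ proves (19). ∎

*Proof of Theorem 3*

The lower bound follows from $R\ge0$. For the upper bounds take $g=h$, so that $\Delta_v=J_v(c)$. Put $\sigma=4+\ln m$ and $y_0=1+\ln m$, and define

$$\psi_1(a)=\frac2{u_0}\sqrt{\min(ma,1)},\qquad\psi_2(a)=\frac{\sigma}{\ln(1/a)}\,\mathbf 1\{a\ge e^{-y_0}\}.$$

By (5), at every internal node,

$$\Gamma w_v\le\big(1+\psi_1(w_v)+\psi_2(w_v)\big)J_v(c).\tag{20}$$

Using $h(a)/a\le1+\ln(1/a)$, the substitution $z=\sqrt{ma}$, and (16), we get

$$\int\frac{h(a)}a\,d\psi_1\le\frac{2(3+\ln m)}{u_0}\le\frac{2(3+\ln m)}{(1+\ln m)\ln m}\,\sigma\le6.3\,\sigma.$$

For $\psi_2$ substitute $y=\ln(1/a)$, and note that $y\ge\ln(1/p)\ge e^{-L}$. For $y\ge1$ we use $h(a)/a\le1+y$. For $y\le1$ we have $1-a\le y$ and $1/a\le1+2y$, so

$$\frac{h(a)}a\le\frac{1-a}{a}\ln\frac e{1-a}\le(1+2y)\,y\ln\frac ey.$$

Including the jump of $\psi_2$ at $y_0$,

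$$\begin{aligned}\frac1\sigma\int\frac{h(a)}a\,d\psi_2&\le\frac{1+y_0}{y_0}+\int_1^{y_0}\frac{1+y}{y^2}\,dy+\int_{e^{-L}}^1\frac{1+2y}{y}\ln\frac ey\,dy\\&\le2+\ln y_0+\frac{L^2}2+L+4.\end{aligned}$$

The two integrals together are at most $A(m,p)-1$. Since $\sum_vP(v)w_v=\pi(c)\bar d_c$, the lemma and (20) give

$$\Gamma\pi(c)\bar d_c\le\sum_vP(v)J_v(c)+\pi(c)\big(A(m,p)-1\big).\tag{21}$$

The sum on the right telescopes to at most $h(\pi(c))\le\pi(c)(1+\ln(1/\pi(c)))$. This proves (9).

For any distribution $w$ on the classes,

$$\sum_ch(w(c))=H(w)+\rho(w),\qquad \rho(w)=\sum_c(1-w(c))\ln\frac1{1-w(c)}\in[0,1].$$

Hence $\sum_cJ_v(c)$ equals $I_v$ plus the expected decrease of $\rho$ at $v$. Telescoping once more,

$$\sum_c\sum_vP(v)J_v(c)\le I(\boldsymbol C;\boldsymbol T)+1.$$

Summing (21) over $c$ proves (7). ∎

*Proof of Theorem 4*

The sum $\sum_vP(v)G_v$ telescopes to at most 1. By Theorem 2a), nodes with $p_{\max}\le2/3$ contribute at most $18e<49$ to $R$. In the symmetric case with all splits they contribute at most $9/16$, which proves (11).

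Now let $p>2/3$ and take $g(w)=\sqrt{w(1-w)}$. At a node where class $c$ has probability $w>2/3$, (6) gives

$$\Gamma-I_v\le\tfrac32w\Gamma\le24\sqrt{\frac w{1-w}}\;\Delta_v.$$

Apply the lemma with $\psi(a)=24\sqrt{a/(1-a)}\,\mathbf 1\{a\ge2/3\}$ and sum over $c$. These nodes contribute at most

$$24+12\ln\frac p{2(1-p)}\le16+12L.$$

Adding the two contributions proves (10). ∎

## Appendix IV

*Proof of Theorem 5a)*

The upper bounds follow from Theorem 3.

*The channel.* Write $m=M+k$ with $M\ge2$ and $k\ge1$, and fix $\eta\in(0,1)$. Let $U$ be uniform on $\{1,\dots,M\}$, and let $V_x=(1-\eta)U+\eta\delta_x$, where $\delta_x$ is the point mass at $x$. Put

$$\Gamma_0=D(V_1\|U),\qquad D_0=D(V_2\|V_1),\qquad b=D_0-\Gamma_0.$$

Averaging $D(V_x\|V_1)$ over $x$ gives $(1-1/M)D_0=\Gamma_0+D(U\|V_1)$. Hence $b>0$ and $D(U\|V_1)\le D_0$. Fix numbers $b<b_1<\dots<b_k$, and set

$$\ell_j=\frac{jL}{k+1}\quad(1\le j\le k+1),\qquad\lambda_j=\frac{b_j}{\ell_j}\quad(1\le j\le k).$$

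Until (22), $o(1)$ refers to $L\to\infty$.

The outputs are $1,\dots,M$ and $k$ rare symbols $a_1,\dots,a_k$. There are two kinds of input.

- An *ordinary* input $x\in\{1,\dots,M\}$ emits each $a_i$ with probability $\lambda_i$, and otherwise draws from $V_x$.
- A *decoy* $z_j$, $1\le j\le k$, emits $a_j$ with probability $\lambda_je^{-\ell_j}$ and each other $a_i$ with probability $\lambda_i$, and otherwise draws from $U$.

The capacity is at least $\Gamma_0-o(1)$. One class $c_0$ starts with log-odds $\ell_1$, and the other $K-1$ classes are equally likely.

*A relaxed problem.* Suppose that $c_0$ has probability $w$ and log-odds $\ell\in[\ell_i,L]$, where $1\le i\le k$. Assign it an input $x$, and allow the remaining probability to be spread over the inputs according to an arbitrary distribution $\nu$. Let $\Phi$ be the resulting mutual information and $\bar W$ the output distribution. The estimates below are uniform in $\ell$.

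By (3) with $S=W_x$,

$$\frac\Phi{1-w}\le\max_{x'}D(W_{x'}\|W_x)\le\begin{cases}\Gamma_0+b+o(1),&x\text{ ordinary},\\ \Gamma_0+b_j+o(1),&x=z_j.\end{cases}$$

On the other hand, take $x=z_i$ and $\nu$ uniform on the ordinary inputs. Then $\bar W(a_i)\le2\lambda_ie^{-\ell_i}$, while $\bar W(a_t)=\lambda_t$ for $t\ne i$, and $\bar W$ is constant on $\{1,\dots,M\}$. Therefore

$$\frac{\Phi}{1-w}\ge D(W_1\|\bar W)\ge\Gamma_0+b_i-o(1).$$

For large $L$, every maximizer thus has $x=z_j$ with $j\ge i$.

Given $x=z_j$, the maximizing $\bar W$ is unique by strict concavity of the output entropy. By symmetry it is constant on $\{1,\dots,M\}$. The first-order optimality condition says that $\nu$ is supported on inputs $x'$ maximizing $D(W_{x'}\|\bar W)$. For any decoy $z_t$ we have $W_{z_t}(a_t)\le\bar W(a_t)\le\lambda_t$, and so

$$D(W_{z_t}\|\bar W)-D(W_1\|\bar W)\le-\Gamma_0+o(1)<0.$$

Hence $\nu$ uses only ordinary inputs. It follows that an output in $\{1,\dots,M\}$ raises $\ell$ by

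$$\ln\left(1+\frac{\lambda_j(1-e^{-\ell_j})}{1-\sum_t\lambda_t}\right)=(1+o(1))\lambda_j,$$

while an output $a_t$ with $t\ne j$ leaves $\ell$ unchanged. Call the remaining output $a_j$ *adverse*.

*Finitely many classes.* Fix a large $L$ and let $K\to\infty$. All transition probabilities are positive. Thus, at depths up to $L^2/b$, the conditional probability of each class given $\boldsymbol C\ne c_0$ tends to zero uniformly. The distributions $\nu$ attainable by splits therefore become dense. By continuity and compactness, every limit point of the algorithm's choices is a maximizer of the relaxed problem.

For large enough $K$, the following consequently holds at all such nodes with $\ell\in[\ell_i,L]$. The class $c_0$ is on a decoy $z_j$ with $j\ge i$, and every nonadverse output raises $\ell$ by an amount between 0 and $(1+o(1))b_k/\ell_i$. For $a_t$ with $t\ne j$, the increment is nonnegative because no input emits $a_t$ with probability above $\lambda_t$.

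Along a path without adverse outputs, termination requires $\ell>L+\ln p=L-o(1)$. Such a path therefore has at least

$$n=(1-o(1))\sum_{i=1}^k\frac{(\ell_{i+1}-\ell_i)\ell_i}{b_k}=(1-o(1))\frac{kL^2}{2(k+1)b_k}$$

internal nodes. With probability at least $1-(n+1)e^{-\ell_1}=1-o(1)$, the class is $c_0$ and the first $n$ outputs are nonadverse. At each of these nodes $I_v=O(1-w)=o(1)$.

All terms of $R$ in (2) are nonnegative, so $R\ge(1-o(1))n\Gamma_0$. Letting $b_k$ decrease to $b$, we obtain

$$\liminf_{p\to1}\frac{R^*(m,p)}{L^2}\ge\frac{k}{2(k+1)}\cdot\frac{\Gamma_0}{b}>0.\tag{22}$$

Finally, direct calculation gives

$$D_0=\eta\ln\left(1+\frac{\eta M}{1-\eta}\right),\qquad\Gamma_0=\left(1+\frac{1-\eta}{\eta M}\right)D_0+\ln(1-\eta),$$

so that $b\le-\ln(1-\eta)$. For large $m$ choose $k=\lfloor\sqrt m\rfloor$ and $\eta=1/\ln M$. Then $\Gamma_0/b=D_0/b-1\ge(1-o(1))\ln m$, which proves (12). ∎

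*Proof of Theorem 5b)*

Let $k\ge12$ be an integer, and let $s\ge k^3$ be an integer multiple of $\ln2$. For $1\le j\le k+1$ put

$$s_j=s\,k^{2(k+1-j)},\qquad S_j=s_j+\dots+s_{k+1}.$$

For $1\le j\le k$ the channel has $e^{s_j}$ inputs of *type* $j$. Such an input is reproduced at the output with probability $\lambda_j=(k+j)/(4k)\in(1/4,1/2]$, and is otherwise replaced by a common erasure symbol. There are at most $2e^{s_1}$ inputs, and $\Gamma\ge s_1/4$. Take $e^{S_1}$ equiprobable classes, so that $I(\boldsymbol C;\boldsymbol T)\le2s_1$.

Call a node at depth $n$ *regular of stage* $j$ if $j\le n+1$ and every class of probability $w>0$ there satisfies $|\ln(1/w)-S_j|\le nk$. The root is regular of stage 1.

Consider a regular node of stage $j$ at depth $n<k$. All its class probabilities are at most $e^{-s_j}$, so it is internal. Let $\nu$ be the input distribution of its split, and let $\lambda(x)=1-\mu(x)$ be the probability that $x$ is reproduced. Then

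$$I_v=\sum_x\lambda(x)\nu(x)\ln\frac1{\nu(x)}+\Big[\sum_x\nu(x)\mu(x)\ln\mu(x)-\bar\mu\ln\bar\mu\Big],\qquad\bar\mu=\sum_x\nu(x)\mu(x).$$

Let $x'$ be a least probable input of type $j$, so that $\nu(x')\le e^{-s_j}$. Suppose that a class of probability $w>0$ is moved from another input $x$ to $x'$. The term for $x$ in the first sum falls by at most $w\lambda(x)\ln(1/\nu(x))$. The term for $x'$ rises by at least $w\lambda_j(s_j-\ln2-1)$. The bracket changes by at most $w/2$, because $1/2\le\mu\le3/4$.

Optimality therefore implies, for every $x$ with $\nu(x)>0$,

$$\lambda(x)\ln\frac1{\nu(x)}\ge\lambda_js_j-2.\tag{23}$$

For $x=x'$ this is immediate. We apply (23) to each type of input.

*Case 1) Types below $j$:* An input in use has $\ln(1/\nu(x))\le S_j+k^2\le s_j+2s_{j+1}$. The left side of (23) would then be at most $\lambda_js_j-s_j/(4k)+s_{j+1}<\lambda_js_j-2$. These inputs are therefore unused.

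*Case 2) Types above $j$:* By (23), each has probability at most $e^{4-s_j/2}$. There are at most $2e^{s_{j+1}}$ of them, so their total probability is at most $e^{-k}$.

*Case 3) Type $j$:* By (23), each has probability at most $e^{8-s_j}$. Those of probability below $e^{-s_j-k}$ have total probability at most $e^{-k}$.

Thus, except with probability at most $2e^{-k}$, the output is either an erasure or a reproduced input $x$ with $|\ln(1/\nu(x))-s_j|\le k$. An erasure changes each log-probability by at most $\ln(3/2)$, and gives a regular child of stage $j$. The other outcome divides the surviving probabilities by $\nu(x)$, and gives a regular child of stage $j+1$.

The depth is therefore at least $k$ with probability at least $1-2ke^{-k}\ge1/2$. Hence

$$R=\Gamma\bar d-I(\boldsymbol C;\boldsymbol T)\ge(k/8-2)s_1.$$

Given a large $m$, take $k=\lfloor\ln\ln m/(3\ln\ln\ln m)\rfloor$. Let $s$ be the largest multiple of $\ln2$ with $sk^{2k}\le\ln(m/2)$. Since $k^{2k+3}\le(\ln m)^{2/3+o(1)}$, we have $s\ge k^3$ and $s_1=(1-o(1))\ln m$. This proves (13). ∎
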